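# Short Proofs of the Optimal Gain and the Boundedness Condition for Interconnected Systems with Asymmetric Information Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Xiong, Yang and Su studied state estimation for two interconnected subsystems, each of which measures its own state and receives the other's measurement with a random delay. Their principal results are a formula for the gain minimizing the trace of the current error covariance, and a semidefinite programming condition under which the expected error covariance (EEC) is bounded. This paper gives short proofs of both. The gain follows from one completion of squares, and boundedness follows from comparing it with the pseudoinverse of the measurement matrix. The four semidefinite programs have the same explicit value, and a weaker condition already bounds the covariance for every delay sequence. The bounds of those authors on the critical delay probability also follow, provided that this probability exists. Its existence is not proved here, and an example shows that their statement about it fails at the endpoint.

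**Index Terms.** Interconnected systems, expected error covariance, random delay, optimal state estimation, pseudoinverse.

## I. Introduction

An estimator that works over a network must act on whichever measurements have arrived. Kalman filtering with Bernoulli packet drops was analyzed in [2]. That analysis relies on the fact that the Kalman gain minimizes the whole error covariance in the positive semidefinite order.

In an interconnected system (IS), different subsystems hold different measurements, so the gain must obey a sparsity pattern. Trace-minimizing gains with a prescribed pattern were studied in [3], [4]. The separate optimization of each agent's gain was also observed, for a game model, in [5]. In [6], boundedness of the covariance was secured by imposing norm constraints on the gains. In [7], a linear matrix inequality was used to characterize boundedness of a modified Riccati recursion. The estimators of [6], [7] differ from the one considered here.

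The closest work is that of Wang, Xiong, Yang and Su [1], where random delays determine the pattern. Their optimal gain [1, Theorem 1] is derived case by case from matrix derivatives and coupled stationarity equations. Their boundedness theorem [1, Theorem 2] is derived through concavity of a Riccati-type map, Jensen's inequality, a comparison sequence and a Kronecker product criterion. That route treats the sparse gain as optimal in the semidefinite order, which it need not be (Section V). We know of no other proof of the boundedness theorem.

In this paper, both theorems are obtained from two observations. First, each diagonal block of the updated covariance depends on only one block row of the gain. Second, the pseudoinverse of the measurement matrix is block diagonal, so it is an admissible gain whatever the delays are. Comparison with this gain reduces boundedness to a scalar recursion, with no averaging over the delays.

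The tools are classical. Completion of squares is the standard argument of linear least squares [8]. Comparison with a fixed gain, including one that inverts the measurement matrix, is used in [2]. The splitting into measured and unmeasured directions comes from reduced-order observers [9]. No result of [1] is used in the proofs.

***Notations:*** The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, so that $\|XY\|_F\le\|X\|\,\|Y\|_F$. The spectral radius is $\rho(\cdot)$, the semidefinite order is $\preceq$, and $X^+$ is the Moore–Penrose pseudoinverse. For a matrix partitioned by subsystems, $X^{ij}$ is its $(i,j)$ block.

## II. Problem Statement

The model of [1] is

$$x_{t+1}=Ax_t+\omega_t,\qquad y_t=Cx_t+\upsilon_t,\qquad C=\operatorname{diag}\{C^1,C^2\},\tag{1}$$

where $C^i\in\mathbb R^{m_i\times n_i}$. The initial state and the two white noises have zero mean, are mutually uncorrelated, and have covariances $\Sigma_0,W,V\succ0$. These covariances need not be block diagonal, and $C$ may have any rank.

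Let $\gamma_{t,i}=1$ if subsystem $i$ receives the other subsystem's measurement on time, and $\gamma_{t,i}=0$ otherwise. Late measurements are discarded. The indicators are independent of each other, of the noises and of $x_0$, with $\Pr(\gamma_{t,i}=0)=\lambda_i$. The estimator is

$$\hat x_{t|t-1}=A\hat x_{t-1|t-1},\qquad \hat x_{t|t}=\hat x_{t|t-1}+L_t(y_t-C\hat x_{t|t-1}),\qquad \hat x_{0|0}=0.$$

A gain is *admissible* for $\gamma_t=(\gamma_{t,1},\gamma_{t,2})$ if it has the form

$$L=\begin{bmatrix}K^{11}&\gamma_{t,1}K^{12}\\ \gamma_{t,2}K^{21}&K^{22}\end{bmatrix}.$$

Given the delays, the prediction error covariance $P_t$ and the estimation error covariance $P_{t|t}$ satisfy

$$P_t=AP_{t-1|t-1}A^{\mathsf T}+W,\qquad P_{t|t}=F_t(L_t),\qquad t\ge1,\tag{2}$$

where $P_{0|0}=\Sigma_0$ and

$$F_t(L)=(I-LC)P_t(I-LC)^{\mathsf T}+LVL^{\mathsf T}.$$

As in the proofs of [1], an admissible gain is *optimal* if it minimizes $\operatorname{tr}F_t(L)$, and the EEC is *bounded* if $\sup_t\|\mathbb E(P_t)\|<\infty$.

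Assumption 1 of [1] requires $\rho(A-KC)<1$ for some $K$, but for no block diagonal $K$. Theorems 1 and 2 below hold with or without it.

## III. Optimal Estimator Design

In this section, the optimal gain is found one block row at a time. Fix $t$ and define

$$G=P_tC^{\mathsf T},\qquad S=CP_tC^{\mathsf T}+V\succ0,\qquad N^1=[I_{m_1}\ \ 0],\qquad N^2=[0\ \ I_{m_2}].$$

Let $G^i=[G^{i1}\ \ G^{i2}]$ be the $i$th block row of $G$.

**Theorem 1.** *Given $P_t$ and $\gamma_t$, there is a unique optimal gain $L_t$. Its $i$th block row is*

$$\begin{cases}G^iS^{-1},&\text{if }\gamma_{t,i}=1,\\ G^{ii}(S^{ii})^{-1}N^i,&\text{if }\gamma_{t,i}=0,\end{cases}\tag{3}$$

*and it coincides with the gain stated in [1, Theorem 1]. Moreover, for every admissible $L$ and every block diagonal $M\succeq0$,*

$$\operatorname{tr}(MP_{t|t})\le\operatorname{tr}\big(MF_t(L)\big).\tag{4}$$

*Proof:* See Appendix A.

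**Remark 1.** A subsystem that has both measurements uses its row of the ordinary Kalman gain. A subsystem that has only its own uses the local Kalman gain. Given $P_t$, neither row depends on the other subsystem's indicator.

## IV. Boundedness Analysis of Expected Error Covariance

In this section, inequality (4) is used to bound the covariance. We first recall the condition of [1]. Let $r_1,r_2,r_3,r_4$ be the least $r\ge0$ such that

$$\begin{bmatrix}\sqrt r\,I&A-AXC\\ (A-AXC)^{\mathsf T}&\sqrt r\,I\end{bmatrix}\succeq0,\quad\text{equivalently}\quad\|A-AXC\|^2\le r,$$

for some $X$ admissible for $(0,0)$, $(0,1)$, $(1,0)$, $(1,1)$, respectively. The condition is

$$r_1\lambda_1\lambda_2+r_2\lambda_1(1-\lambda_2)+r_3(1-\lambda_1)\lambda_2+r_4(1-\lambda_1)(1-\lambda_2)<1.\tag{5}$$

Define

$$Q=C^+C,\qquad \Pi=I-Q.$$

These are the orthogonal projectors onto $(\ker C)^\perp$ and $\ker C$. Since $C^+=\operatorname{diag}\{(C^1)^+,(C^2)^+\}$, both projectors are block diagonal, and $C^+$ is always admissible.

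**Theorem 2.** *Consider (2) with the optimal gain (3).*

*(a) $r_1=r_2=r_3=r_4=\|A\Pi\|^2$.*

*(b) If $\|\Pi A\Pi\|<1$, then $\operatorname{tr}P_t$ is bounded by a constant independent of $t$ and of the delay sequence.*

*(c) In particular, if (5) holds, then the EEC is bounded.*

*Proof:* See Appendix B.

Part (c) is [1, Theorem 2]. Part (b) does not involve the distribution of the delays, so it also covers Markovian and adversarial delays.

**Remark 2.** Take scalar subsystems and $A=\begin{bmatrix}0&2\\2&0\end{bmatrix}$. For $C=\operatorname{diag}\{0,1\}$, one has $\Pi A\Pi=0$ and $\|A\Pi\|=2$. The hypothesis of (b) is therefore strictly weaker than (5).

Part (a) conflicts with [1, Corollary 2], which asserts $r_4<r_1$ when Assumption 1 holds and $r_4<1$. The same $A$ with $C=I$ refutes that corollary. The choice $X=I$ gives $r_1=r_4=0$. Assumption 1 holds because $A-K=0$ for $K=A$, whereas for diagonal $K$ the symmetric matrix $A-K$ has spectral radius at least $2$.

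We next consider [1, Theorem 3], which fixes $\lambda_1$ and places a critical value of $\lambda_2$ between two numbers. Since $r_1=r_4$, these numbers are

$$(\underline\lambda,\bar\lambda)=\begin{cases}(1,1),&\text{if }r_1<1,\\ \big(0,\ \min\{1/(\alpha\lambda_1),1\}\big),&\text{if }r_1\ge1,\end{cases}$$

with $1/0=\infty$. Here $\alpha$ is the least eigenvalue of the minimum of $(A-AXC)^{\mathsf T}(A-AXC)$ over block diagonal $X$. We take this minimum in trace. A minimum in the semidefinite order, if there is one, is also a minimum in trace.

**Corollary 1.** *Let $C\ne0$, as Assumption 1 of [1] implies, and fix $\lambda_1$. Suppose that there is $\lambda_{2,c}\in[0,1]$ such that the EEC is bounded for $\lambda_2<\lambda_{2,c}$ and unbounded for $\lambda_2>\lambda_{2,c}$. Then $\underline\lambda\le\lambda_{2,c}\le\bar\lambda=1$. The same holds with the subsystems interchanged.*

*Proof:* See Appendix C.

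**Remark 3 (More subsystems).** The proofs of (4) and Theorem 2(b) apply to any number of subsystems. They need only that $C$ is block diagonal and that each subsystem uses a subset of the measurements containing its own.

## V. Applications to Scalar Subsystems

In this section, two examples explain why Corollary 1 is conditional and why optimality is measured by the trace. Neither is needed for the proofs. In both, $n_i=m_i=1$ and $W=\Sigma_0=I$.

***Case 1 (the critical value itself):*** Let

$$A=\begin{bmatrix}0&1\\0&2\end{bmatrix},\qquad C=\operatorname{diag}\{1,0\},\qquad V=I.$$

The pair $(A,C)$ is observable, and $A-KC$ has the eigenvalue $2$ for every diagonal $K$. Thus Assumption 1 of [1] holds. With $p_t=P_{t|t}^{22}$, equations (2) and (3) give

$$P_{t+1}=p_t\begin{bmatrix}1&2\\2&4\end{bmatrix}+I,\qquad p_{t+1}=\begin{cases}1+4p_t,&\text{if }\gamma_{t+1,2}=0,\\ 1+8p_t/(p_t+2),&\text{if }\gamma_{t+1,2}=1.\end{cases}$$

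Hence

$$4\lambda_2\mathbb E(p_t)+1\le\mathbb E(p_{t+1})\le4\lambda_2\mathbb E(p_t)+9,$$

and the EEC is bounded exactly when $\lambda_2<1/4$. The assertion in [1, Lemma 3 and Theorem 3] that boundedness holds exactly on a closed interval $[0,\lambda_{2,c}]$ is therefore false as stated.

***Case 2 (more information can be harmful):*** Let $\lambda_1=1$ and

$$A=\begin{bmatrix}2&-2\\2&-2\end{bmatrix},\qquad C=\operatorname{diag}\{0,1\},\qquad V=\begin{bmatrix}1&12\\12&145\end{bmatrix}.$$

With $d=[1\ \ {-1}]^{\mathsf T}$, one has

$$P_t=q_t\begin{bmatrix}1&1\\1&1\end{bmatrix}+I,\qquad q_1=8,\qquad q_{t+1}=4d^{\mathsf T}P_{t|t}d.$$

Put $\sigma=145$ if $\gamma_{t,2}=0$ and $\sigma=1$ if $\gamma_{t,2}=1$, and let $k=(q_t+1)/(q_t+1+\sigma)$. By (3), the first row of $L_t$ is zero, and the second is $k[0\ \ 1]$ or $k[-12\ \ 1]$, respectively. Therefore

$$P_{t|t}=\begin{bmatrix}q_t+1&(1-k)q_t\\(1-k)q_t&(1-k)(q_t+1)\end{bmatrix},\qquad q_{t+1}=8+\frac{4(q_t^2-1)}{q_t+1+\sigma}.$$

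For $\lambda_2=1$, induction gives $8\le q_t\le16$. For $\lambda_2=0$, one has $q_{t+1}\ge4q_t$. The EEC is thus bounded when subsystem 2 always suffers a delay, and unbounded when it never does.

Moreover, using the zero gain at time $t$ would give the smaller value $q_{t+1}=8$. So the optimal gain minimizes neither $P_{t|t}$ nor $P_{t+1}$ in the semidefinite order. By the uniqueness in Theorem 1, no admissible gain minimizes $P_{t|t}$ in that order. This system does not satisfy Assumption 1 of [1], but the proofs of Proposition 1 and Lemmas 2 and 3 there invoke semidefinite minimality without using that assumption.

## VI. Conclusion

The optimal gain and the boundedness theorem of [1] were derived from one completion of squares and one comparison with $C^+$. The semidefinite programming condition was shown to be $\|A\Pi\|<1$, and the weaker condition $\|\Pi A\Pi\|<1$ was shown to bound the covariance for all delay sequences. Which of the remaining systems possess a critical delay probability is not settled here.

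## References

[1] Y. Wang, J. Xiong, Z. Yang, and R. Su, "Optimal estimator design and properties analysis for interconnected systems with asymmetric information structure," arXiv:2105.10299.

[2] B. Sinopoli, L. Schenato, M. Franceschetti, K. Poolla, M. I. Jordan, and S. S. Sastry, "Kalman filtering with intermittent observations," *IEEE Trans. Automat. Control*, vol. 49, no. 9, pp. 1453–1464, 2004.

[3] D. Viegas, P. Batista, P. Oliveira, and C. Silvestre, "Discrete-time distributed Kalman filter design for formations of autonomous vehicles," *Control Eng. Practice*, vol. 75, pp. 55–68, 2018.

[4] L. Pedroso and P. Batista, "Efficient algorithm for the computation of the solution to a sparse matrix equation in distributed control theory," *Mathematics*, vol. 9, no. 13, art. 1497, 2021.

[5] T. Qiu et al., "Linear-quadratic Gaussian games with distributed sparse estimation," arXiv:2603.17202.

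[6] Y. Zhang, B. Chen, L. Yu, and D. W. C. Ho, "Distributed estimation for interconnected systems with arbitrary coupling structures," arXiv:2206.00221.

[7] Z. Hu, B. Chen, J. Wang, D. W. C. Ho, W.-A. Zhang, and L. Yu, "Stability analysis of distributed estimators for large-scale interconnected systems: Time-varying and time-invariant cases," arXiv:2411.06380.

[8] T. Kailath, A. H. Sayed, and B. Hassibi, *Linear Estimation*. Prentice Hall, 2000.

[9] D. G. Luenberger, "An introduction to observers," *IEEE Trans. Automat. Control*, vol. 16, no. 6, pp. 596–602, 1971.

## Appendix

### A. The proof of Theorem 1

Fix $i$. Let $H=I$ if $\gamma_{t,i}=1$, and $H=N^i$ otherwise. The admissible $i$th block rows are the matrices $KH$, where $K$ is arbitrary and is chosen independently of the other row. Put

$$R=HSH^{\mathsf T}\succ0,\qquad K_*=G^iH^{\mathsf T}R^{-1}.$$

Since $F_t(L)=P_t-LG^{\mathsf T}-GL^{\mathsf T}+LSL^{\mathsf T}$, its $i$th diagonal block is

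$$F_t(L)^{ii}=P_t^{ii}-K_*RK_*^{\mathsf T}+(K-K_*)R(K-K_*)^{\mathsf T}.$$

The last term is positive semidefinite, and its trace vanishes only for $K=K_*$. The rows $K_*H$, which are those in (3), therefore form the unique optimal gain. They also minimize both diagonal blocks in the semidefinite order. This gives (4), because $\operatorname{tr}(MF)=\sum_i\operatorname{tr}(M^{ii}F^{ii})$ for block diagonal $M$.

It remains to match the notation of [1], in which

$$U^1=S^{21},\quad U^4=S^{12},\quad U^3=(S^{11})^{-1},\quad U^6=(S^{22})^{-1},\quad [U^2\ \ U^5]=G,\quad N^3=[0\ \ I_{n_2}]^{\mathsf T}.$$

The gains stated there for $\gamma_t=(1,1)$ and $(0,0)$ are $GS^{-1}$ and $\operatorname{diag}\{G^{11}U^3,G^{22}U^6\}$, as in (3). For $\gamma_t=(0,1)$, the stated gain is

$$\big[\,(N^3J^1J^2U^1+U^2)U^3\quad\ {-N^3J^1J^2}\,\big],\tag{6}$$

where

$$J^1=(G^{21}U^3U^4-G^{22})U^6,\qquad J^2=(I-U^1U^3U^4U^6)^{-1}=(\Delta U^6)^{-1},$$

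and $\Delta=S^{22}-U^1U^3U^4\succ0$ is a Schur complement of $S$. The first block row of (6) is $[G^{11}U^3\ \ 0]$, as in (3). Its second block row, multiplied by $S$, is

$$\big[\,G^{21}\quad\ G^{21}U^3U^4-J^1J^2\Delta\,\big]=[\,G^{21}\quad G^{22}\,],$$

so that row is $G^2S^{-1}$. The case $(1,0)$ follows by interchanging the subsystems. ∎

### B. The proof of Theorem 2

(a) Since $C\Pi=0$ and $\|\Pi\|\le1$, every $X$ satisfies

$$\|A-AXC\|\ge\|(A-AXC)\Pi\|=\|A\Pi\|.$$

Equality holds for $X=C^+$, which is admissible for all four patterns.

(b) Put $\bar V=C^+V(C^+)^{\mathsf T}$, $u_t=\sqrt{\operatorname{tr}(\Pi P_t)}$ and $Z=P_{t|t}^{1/2}$. One has

$$F_t(C^+)=\Pi P_t\Pi+\bar V,\qquad \Pi\bar V=0,\qquad Q\Pi=0.$$

Applying (4) with $L=C^+$, first for $M=\Pi$ and then for $M=Q$, gives

$$\|\Pi Z\|_F\le u_t,\qquad \|QZ\|_F\le\sqrt{\operatorname{tr}\bar V}.\tag{7}$$

Let $B$ be either $\Pi$ or $I$. By (2),

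$$\operatorname{tr}(BP_{t+1})=\|BAZ\|_F^2+\operatorname{tr}(BW),\qquad BAZ=(BA\Pi)(\Pi Z)+BA(QZ).$$

The triangle inequality and (7) yield

$$\sqrt{\operatorname{tr}(BP_{t+1})}\le\|BA\Pi\|\,u_t+\kappa,\qquad \kappa=\|A\|\sqrt{\operatorname{tr}\bar V}+\sqrt{\operatorname{tr}W}.\tag{8}$$

For $B=\Pi$, this reads $u_{t+1}\le\theta u_t+\kappa$ with $\theta=\|\Pi A\Pi\|<1$. By induction,

$$u_t\le\bar u:=\max\{u_1,\ \kappa/(1-\theta)\}\qquad(t\ge1).$$

For $B=I$, (8) now gives $\operatorname{tr}P_{t+1}\le(\|A\Pi\|\bar u+\kappa)^2$ for all $t\ge1$. Neither this bound nor $P_1=A\Sigma_0A^{\mathsf T}+W$ depends on the delays.

(c) The four weights in (5) sum to one. By (a), condition (5) says that $\|A\Pi\|<1$, and hence $\|\Pi A\Pi\|<1$. Part (b) then bounds $\|\mathbb E(P_t)\|\le\mathbb E(\operatorname{tr}P_t)$ uniformly in $t$. ∎

### C. The proof of Corollary 1

If $r_1<1$, Theorem 2 gives boundedness for every $\lambda_2$, so $\lambda_{2,c}=1=\underline\lambda=\bar\lambda$.

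If $r_1\ge1$, then $\underline\lambda=0$, and it suffices to show that $\alpha=0$. One has

$$\|A-AXC\|_F^2=\|A\Pi\|_F^2+\|(A-AXC)Q\|_F^2,$$

and the last term vanishes at $X=C^+$. Every minimizer therefore satisfies $A-AXC=A\Pi$. This matrix is singular because $C\ne0$. Thus $\alpha=0$ and $\bar\lambda=1$. ∎
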